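\documentclass[a4paper,10pt]{article}
\usepackage{amsfonts,amssymb,amsmath}
\usepackage[T1]{fontenc}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}

\newcommand{\R}{\mathbb R}
\newcommand{\W}{\mathbf W}
\newcommand{\bt}{\mathbf t}
\newcommand{\z}{\mathbf z}
\newcommand{\cy}{\mathcal C}

\title{Sharp bounds on the size of local moves in the directed graph model with beta-distributed edge-weights}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\section*{Abstract}

In the directed graph model of Bolla, Elbanna and Mala, the row-sums of $\ln w_{ij}$ and the column-sums of $\ln(1-w_{ij})$ are sufficient, and the distribution of the graph given these margins is microcanonical. We determine how far this statement can be made local, that is, how many edge-weights a margin-preserving move must be allowed to change. On $n\ge5$ vertices, and for margins with more than one realization, there are three answers. Four entries suffice to act ergodically on the microcanonical distribution. Six suffice to join any two realizations. Eight suffice to join them in ${\cal O}(n^4)$ moves, uniformly in the margins. None of the numbers 4, 6, 8 can be lowered. In particular, for every fixed $n\ge5$ we construct pairs of realizations that are arbitrarily many seven-entry moves apart.

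\noindent
\textbf{Keywords}: sufficient statistics, beta-distribution, microcanonical distribution, switching, Markov basis, ergodicity

\noindent
\textit{MSC2010}: 62B05, 05C80, 37A25.

\section{Introduction}\label{intro}

Exact tests in exponential families compare the observation with the other data sets that have the same sufficient statistics. These form a \textit{fiber}, which is usually explored by local moves, see, e.g.,~\cite{DHS,DS}. We study the fibers of the random graph model of Bolla, Elbanna and Mala~\cite{BEM}. Its $n\times n$ edge-weight matrix $\W=(w_{ij})$ has zero diagonal, and the other entries are independent, $w_{ij}\in(0,1)$ being beta-distributed with parameters $a_i,b_j>0$. The \textit{margins} of $\W$ are
$$
 R_i=\sum_{j\ne i}\ln w_{ij},\qquad C_j=\sum_{i\ne j}\ln(1-w_{ij}),\qquad
 \bt=(R_1,\dots,R_n,C_1,\dots,C_n).
$$

\begin{proposition}[Section 2 of~\cite{BEM}]\label{suff}
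The statistic $\bt$ is sufficient, and the density of $\W$ is constant on every fiber $F_\tau=\{\W:\bt(\W)=\tau\}$.
\end{proposition}

The resulting conditional distribution $\mu_\tau$ on $F_\tau$ is called \textit{microcanonical}. Proposition~\ref{suff} concerns all entries at once. For unweighted graphs with given degrees, the corresponding statement has a stronger, local form, which goes back to the interchange theorem of Ryser~\cite{Ryser}.

\begin{proposition}[\cite{RJB}, and~\cite{BM} for the number of steps]\label{binary}
Two simple loopless directed graphs on $n$ vertices with the same in- and out-degrees are joined by ${\cal O}(n^2)$ degree-preserving steps, each changing four or six entries of the adjacency matrix. In general, the six-entry steps, which reverse a directed triangle, cannot be omitted.
\end{proposition}

Markov bases~\cite{DS} provide such moves for discrete families with linear statistics. Diaconis, Holmes and Shahshahani~\cite{DHS} developed a continuous analog, and studied the connectivity of a chain that resamples five observations while keeping four power sums fixed. In the present model the row and column constraints are linear in different functions of the entries, so neither theory applies directly. We know of no earlier result on moves in this model.

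Our aim is to find exactly how far Proposition~\ref{suff} can be improved in the direction of Proposition~\ref{binary}. A \textit{$k$-move} replaces a matrix by another one of the same fiber that differs from it in at most $k$ entries. Let $d_k(\tau)\le\infty$ be the smallest number such that any two points of $F_\tau$ are joined by at most that many $k$-moves. Call $\tau$ \textit{regular} if $F_\tau$ has more than one point; the observed margins are regular with probability 1. For $n\ge5$ we prove the following.
\begin{itemize}
\item There are no 3-moves. The 4-moves are explicit rational involutions, and they act ergodically on $\mu_\tau$ for every regular $\tau$.
\item For every regular $\tau$, we have $d_5(\tau)=\infty$ and $d_6(\tau)<\infty$.
\item We have $\sup_\tau d_7(\tau)=\infty$, whereas $\sup_\tau d_8(\tau)\le cn^4$ with an absolute constant $c$.
\end{itemize}
The last item is the main result. The first one turns sufficiency into a characterization: a density depends only on the margins if and only if it is invariant under the 4-moves, up to null sets.

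Three ingredients come from elsewhere. After a change of coordinates, the four-entry involution is the Yang--Baxter map $H_I^+$ of~\cite{PSTV}, which was related to beta-type distributions by Sasada and Uozumi~\cite{SU}. The passage from irrational rotations to flows in the proof of ergodicity is the method of Goldman~\cite{Goldman}. Lemma~\ref{cancel} adapts cycle canceling for flows with gains, see~\cite{GPT}.

Section~\ref{fibers} describes the fibers and the involutions. Section~\ref{moves} states the theorems and proves the lower bounds, and Section~\ref{appl} draws consequences for conditional sampling. Appendix A collects graph-theoretic facts. The longer proofs of the matching upper bounds are given in Appendices B and C. We assume $n\ge5$ throughout.

\section{The fibers of the sufficient statistic}\label{fibers}

We regard the entries of $\W$ as sitting on the edges of a bipartite graph $G$. Its \textit{nodes} are the rows $1,\dots,n$ and the columns $1',\dots,n'$, and its edges are the pairs $ij'$ with $i\ne j$. Subgraphs are identified with their edge sets. The \textit{share} $p_{ve}$ of a node $v$ in an incident edge $e$ is $w_e$ if $v$ is a row, and $1-w_e$ if $v$ is a column. We identify $\W$ with the vector $\z\in\R^G$ of the coordinates $z_e=\ln\frac{w_e}{1-w_e}$.

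For a subgraph $H$, define the map $\bt^H$ on $\R^H$ by
$$
 t^H_v(\z)=\sum_{e\in H,\ e\ni v}\ln p_{ve}\qquad(v\text{ a node of }H),
$$
so that $\bt=\bt^G$. Its level sets are the \textit{$H$-fibers}. Each $\ln p_{ve}$ is a negative, strictly concave function of $z_e$, with derivative $1-w_e$ at the row and $-w_e$ at the column. Since it is strictly monotone,
\begin{equation}\label{deg}
 \text{the edges changed by a move form a subgraph with no node of degree 1.}
\end{equation}

For a cycle $\cy=v_1\dots v_L$, let $q_k$ be the share of $v_k$ in the edge $v_kv_{k+1}$ (indices mod $L$), and put
$$
 \ell_\cy(\z)=\sum_{k=1}^L\ln\frac{q_k}{1-q_k}.
$$
This is an alternating sum of the $z_e$'s. We call $H$ \textit{balanced} at $\z$ if $\ell_\cy(\z)=0$ for all its cycles. Equivalently, $w_{ij}=a_i/(a_i+b_j)$ on $H$ with some positive $a_i,b_j$. For $H=G$ these are the matrices that appear in Appendix B of~\cite{BEM}, on the boundary of the mean parameter space.

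\begin{proposition}\label{sphere}
Let $H$ be connected, let $\cy_1,\dots,\cy_\nu$ be a basis of its cycle space, and let $F$ be the $H$-fiber of $\z$. If $H$ is balanced at $\z$, then $F=\{\z\}$. Otherwise $D\bt^H$ is surjective at every point of $F$, and $\ell=(\ell_{\cy_1},\dots,\ell_{\cy_\nu})$ maps $F$ homeomorphically onto the boundary of a compact, strictly convex body in $\R^\nu$.
\end{proposition}

\noindent\textbf{Proof.}
The sum $\sum_{ij'\in H}[a_i\ln w_{ij}+b_j\ln(1-w_{ij})]$ is a function of $\bt^H$, and its only maximum point is $w_{ij}=a_i/(a_i+b_j)$. This settles the balanced case, and shows that in the other case no point of $F$ is balanced.

A linear dependence among the rows of $D\bt^H$ means that $\lambda_i(1-w_{ij})=\lambda_{j'}w_{ij}$ on $H$. By connectivity, all the $\lambda$'s are then nonzero and of one sign, so the point is balanced. This proves surjectivity.

Let $\tau=\bt^H(\z)$ and $K=\{\bt^H\ge\tau\}$, coordinate-wise. This set is convex. It is compact because $p_{ve}\ge e^{\tau_v}$ on it, and it has interior points by surjectivity. We say that $v$ has \textit{slack} if $t^H_v>\tau_v$, and that it is \textit{tight} if $t^H_v=\tau_v$.

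At a point of $K\setminus F$, some node $v$ has slack. Lower the logits of all its shares by the same small amount. Then $\ell$ is unchanged, and $v$ and all its neighbors have slack. Repeating this, we reach the interior of $K$. Hence $\ell(K\setminus F)\subseteq\ell(\mathrm{int}\,K)=\mathrm{int}\,\ell(K)$.

Now let $\z_1\in F$, and let $\z_2\ne\z_1$ have the same value of $\ell$. From $\z_1$ to $\z_2$, the logit of the share of $v$ in $uv$ changes by $h_v-h_u$, with a nonconstant function $h$ on the nodes. Choose a minimum point $v$ of $h$ that has a neighbor with larger $h$. Then $t^H_v(\z_2)<\tau_v$, so $\z_2\notin K$. Therefore $\ell$ is injective on $F$, and, as $\ker\ell\neq0$, also $\ell(\z_1)\notin\ell(\mathrm{int}\,K)$.

Thus $\ell$ is a continuous bijection of the compact set $F$ onto $\partial\ell(K)$. By strict concavity, the midpoint of two points of $F$ lies in $K\setminus F$, so $\ell(K)$ is strictly convex. $\square$

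\medskip
Consequently, $\tau=\bt(\z)$ is regular exactly when $G$ is unbalanced at $\z$, which has probability 1. In that case $F_\tau$ is a connected analytic manifold, homeomorphic to a sphere of dimension $n(n-3)$.

The density of $\z$ is proportional to $\exp(\sum a_iR_i+\sum b_jC_j)$. By the co-area formula (see Section 2.3 of~\cite{DHS}), $\mu_\tau$ is the normalized surface measure weighted by $\det(D\bt\,D\bt^T)^{-1/2}$. We take this as its definition for every regular $\tau$. Being the quotient of $d\z$ by $d\bt$, it is preserved by every diffeomorphism of $\R^G$ that preserves $\bt$ and the Lebesgue measure.

For a cycle $\cy$, the unbalanced $\cy$-fibers have two points, by Proposition~\ref{sphere}. Let $\sigma_\cy$ exchange these two points, fix the balanced ones, and leave the entries outside $\cy$ unchanged. A 4-cycle $Q$ will be called a \textit{square}, and $\sigma_Q$ a \textit{switch}.

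\begin{proposition}\label{switch}
For every cycle, $\ell_\cy\circ\sigma_\cy=-\ell_\cy$. Every switch is an analytic involution of $\R^G$ with Jacobian determinant $-1$. Explicitly, number the two rows and the two columns of $Q$ by $1,2$, and put $x_k=w_{k1}w_{k2}$, $y_l=(1-w_{1l})(1-w_{2l})$ and $D_{kl}=1-x_k-y_l$. Then
\begin{equation}\label{formula}
 \sigma_Q\begin{pmatrix}w_{11}&w_{12}\\ w_{21}&w_{22}\end{pmatrix}=
 \begin{pmatrix}w_{12}D_{21}/D_{22}&w_{11}D_{22}/D_{21}\\
 w_{22}D_{11}/D_{12}&w_{21}D_{12}/D_{11}\end{pmatrix}.
\end{equation}
\end{proposition}

\noindent\textbf{Proof.}
A $\cy$-fiber is given by equations $q_{k+1}=c_k/(1-q_k)$ with constants $c_k>0$. So $q_1$ is a fixed point of a M\"obius map, whose derivative there is $\prod_k q_{k+1}/(1-q_k)=e^{\ell_\cy}$. At two distinct fixed points of a M\"obius map the derivatives are reciprocal, which proves the first claim.

For a square, $D_{kl}>0$ because $x_k<w_{kl}$ and $y_l<1-w_{kl}$. Eliminating three entries, we find that $p=w_{11}$ satisfies
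$$
 (1-y_1-p)\,[(1-y_2)p-x_1]=x_2(1-p)(p-x_1).
$$
The product of the two roots is $x_1D_{21}/D_{22}$. This gives the first entry of~(\ref{formula}) at unbalanced points, and the others follow by symmetry. The formula extends to balanced points by continuity, as their fibers are single points. Finally,
$$
 \pm\det D\bt^Q=\prod_kq_k-\prod_k(1-q_k)=2\Big(\prod_kc_k\Big)^{1/2}\sinh\frac{\ell_Q}2
$$
changes only its sign under $\sigma_Q$. Differentiating $\bt^Q\circ\sigma_Q=\bt^Q$ gives $\det D\sigma_Q=-1$ where $\ell_Q\ne0$, and so everywhere. $\square$

\medskip
In particular, the switches preserve $\mu_\tau$. For instance, a switch exchanges
$$
 \begin{pmatrix}1/3&1/2\\ 1/2&1/2\end{pmatrix}\quad\text{and}\quad
 \begin{pmatrix}5/12&2/5\\ 3/7&7/12\end{pmatrix}.
$$

\section{Local moves and their smallest possible sizes}\label{moves}

A nonempty bipartite graph with at most five edges and no node of degree 1 is a square. So by~(\ref{deg}) there are no 3-moves, and every 5-move is a switch. There are only finitely many switches, while a regular fiber is uncountable. This proves the first half of the next theorem.

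\begin{theorem}\label{six}
Let $n\ge5$ and let $\tau$ be regular. From any point of $F_\tau$, only countably many points can be reached by 5-moves, so $d_5(\tau)=\infty$. On the other hand, $d_6(\tau)<\infty$.
\end{theorem}

Although their orbits are countable, the switches have no measurable conserved quantity besides the margins.

\begin{theorem}\label{four}
Let $n\ge5$ and let $\tau$ be regular. If $f\in L^2(\mu_\tau)$ satisfies $f\circ\sigma_Q=f$ almost everywhere for every square $Q$, then $f$ is almost everywhere constant.
\end{theorem}

Theorem~\ref{four} and the second half of Theorem~\ref{six} are proved in Appendix B.

We turn to the dependence on the margins. Three rows together with the three columns of the same indices span a chordless 6-cycle of $G$; only these 6-cycles will be called \textit{hexagons}. Let $X$ be the hexagon of the indices $1,2,3$, and put
$$
 \delta=-12\ln2-\sum_{i=1}^3(R_i+C_i).
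$$
For $n=3$ this would be the deficit in inequality (5) of~\cite{BEM}. For a node $v$ of $X$, let $\eta_v=-\sum_{e\ni v,\,e\notin X}\ln p_{ve}>0$. Since $4w_e(1-w_e)=\cosh^{-2}(z_e/2)$, we have
\begin{equation}\label{delta}
 \delta=\sum_{e\in X}2\ln\cosh\frac{z_e}2+\sum_{v}\eta_v .
\end{equation}

\begin{theorem}\label{seven}
Let $n\ge5$ and $\tau=\bt(\z)$. If $\delta\le1/400$, then
$$
 d_7(\tau)\ge\frac{|\ell_X(\z)|}{35\,\delta}.
$$
For every fixed $n\ge5$, $d_7(\tau)$ is unbounded as $\tau$ runs over the regular margins.
\end{theorem}

\noindent\textbf{Proof.}
We may assume that $\ell_X(\z)\ne0$. Then $F_\tau$ is connected and contains $\sigma_X(\z)$, where $\ell_X$ has the opposite sign. So it also contains a point with $\ell_X=0$. It therefore suffices to show that a 7-move within $F_\tau$ changes $|\ell_X|$ by at most $35\delta$.

Suppose that the move changes all six edges of $X$. As $X$ has no chord, a seventh changed edge would contradict~(\ref{deg}). So the move is $\sigma_X$, which preserves $|\ell_X|$.

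Otherwise, list the edges of $X$ cyclically as $e_1,\dots,e_6$, with $e_1$ unchanged, and write $\Delta$ for the change caused by the move. By~(\ref{delta}), on the whole fiber $4w_e(1-w_e)\ge1-\delta$, and so $\frac{19}{40}\le w_e\le\frac{21}{40}$, for $e\in X$. At the common node $v$ of $e_k$ and $e_{k+1}$ we have $\Delta\ln p_{ve_k}+\Delta\ln p_{ve_{k+1}}=\Delta\eta_v$. The mean value theorem gives
$$
 \tfrac{19}{40}\,|\Delta z_{e_{k+1}}|\le\tfrac{21}{40}\,|\Delta z_{e_k}|+|\Delta\eta_v|,\qquad k=1,\dots,5 .
$$
Again by~(\ref{delta}), $\sum_v|\Delta\eta_v|\le2\delta$. Hence $|\Delta z_{e_k}|\le\frac{40}{19}(\frac{21}{19})^4\,2\delta<7\delta$ for $k=2,\dots,6$, and $|\Delta\ell_X|\le35\delta$.

For the second statement, let $0<\varepsilon\le1/20$. Put $z_{12}=\varepsilon$, and $z_e=0$ on the other edges of $X$. On the $6(n-3)$ edges with exactly one endpoint $v$ in $X$, put $\ln p_{ve}=-\varepsilon^2/(8(n-3))$. The remaining entries are arbitrary. Then $|\ell_X|=\varepsilon$ and $\delta\le\frac14\varepsilon^2+\frac34\varepsilon^2$, so $d_7(\tau)\ge1/(35\varepsilon)$. $\square$

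\medskip
With one more entry, the number of moves is bounded independently of the margins.

\begin{theorem}\label{eight}
There is an absolute constant $c$ such that, for $n\ge5$, any two edge-weight matrices with the same margins are joined by at most $cn^4$ 8-moves.
\end{theorem}

The proof is in Appendix C. It first joins the two matrices inside the convex set $\{\bt\ge\tau\}$, changing one chordless cycle at a time, and then pushes this path back onto the fiber. The entries may be arbitrarily close to 0 or 1, and the matrices arbitrarily close to balanced ones. The size 8 is optimal by Theorem~\ref{seven}; we do not claim that the exponent 4 is.

\section{Applications}\label{appl}

First, we obtain a converse of Proposition~\ref{suff}. Let $g$ be a measurable function on $\R^G$ that is almost everywhere invariant under the switches. By the co-area formula, the invariance holds $\mu_\tau$-almost everywhere for almost every $\tau$. Applying Theorem~\ref{four} to $\arctan g$, we see that $g$ agrees almost everywhere with a function of $\bt$. So an absolutely continuous random edge-weight matrix has microcanonical conditional distributions if and only if its law is invariant under the maps~(\ref{formula}).

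Second, consider the Markov chain that switches a uniformly chosen square in each step. It is reversible with respect to $\mu_\tau$, and needs neither parameter estimates nor rejections. Its Dirichlet form is a positive multiple of $\sum_Q\|f\circ\sigma_Q-f\|^2$, so it is ergodic by Theorem~\ref{four}. Hence, for regular $\tau$ and $\mu_\tau$-almost every starting point, the time averages of an integrable test statistic converge almost surely to its conditional expectation. Yet the law of the chain is finitely supported at all times, so it stays at total variation distance 1 from $\mu_\tau$.

Third, the model itself produces the margins of Theorem~\ref{seven}. Fix $n$, put $a_i=b_i=L$ for $i\le3$ and $a_i=b_i=1$ otherwise, and let $L\to\infty$. The six variables $\sqrt L\,z_e$, $e\in X$, are independent and asymptotically normal with mean 0 and variance 2. Each term of $\eta_v$ is exponential with mean $1/L$. So $L\delta$ is bounded in probability, while $\sqrt L\,\ell_X$ has a nondegenerate normal limit. Thus, for every $\gamma<1/2$,
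$$
 \mathbb P\big(d_7(\bt)>L^\gamma\big)\to1 .
$$
If $d_7(\tau)>2r$, then there are two starting points from which no common point can be reached in $r$ 7-moves. From one of them, any sampler using 7-moves is at total variation distance at least $1/2$ from $\mu_\tau$ after $r$ steps. Theorem~\ref{eight} removes this obstruction for 8-moves, although it does not bound their mixing time.

\section*{Appendix}

\subsection*{A. Properties of the graph $G$}

Two squares are \textit{adjacent} if their union is a complete bipartite graph $K_{2,3}$. Such a union is called a \textit{block}.

\begin{lemma}\label{graph}
(a) Any two squares are joined by a chain of successively adjacent squares. If they have a common node, then all members of the chain can be chosen to contain it.

(b) The chordless cycles are the squares and the hexagons. Any other cycle, of length $2k+2$, has a chord that splits it into cycles of lengths $2k_1+2$ and $2k_2+2$, where $k_1+k_2=k$ and $|k_1-k_2|\le\min\{2,k-2\}$.

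(c) If all squares are balanced at $\z$, then so is $G$.
\end{lemma}

\noindent\textbf{Proof.}
(a) A square is given by four distinct indices, placed in two row and two column positions. Replacing one index by an unused one gives an adjacent square. Since $n\ge5$, we can correct the positions one by one: if the required index is in use elsewhere, we first replace it there by an unused one. A position that is already correct is never touched.

(b) A 6-cycle is chordless exactly when its rows and columns have the same indices, and otherwise $k_1=k_2=1$. Let $k\ge3$, and let the cycle be $v_0\dots v_{2k+1}$. The node $v_0$ misses only one node of the opposite class. So $v_0v_{2j+1}$ is a chord for $j=\lfloor k/2\rfloor$ or for $j=\lfloor k/2\rfloor+1$, and then $k_1=j$.

(c) A chord expresses $\ell_\cy$ as the sum of the $\ell$'s of two shorter cycles. Likewise, a hexagon is the sum of three squares through a fourth row. $\square$

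\medskip
A \textit{frame} is a connected spanning subgraph of $G$ with exactly one cycle. The \textit{core} of a subgraph is what remains after repeatedly deleting nodes of degree 1. Two frames are \textit{close} if the core of their union has at most eight edges.

\begin{lemma}\label{frames}
There are an absolute constant $r\ge1$ and a frame $S_0$ with the following property. For every chordless cycle $\cy$, there is a sequence $S_0,S_1,\dots,S_r$ of successively close frames with $\cy\subseteq S_r$.
\end{lemma}

\noindent\textbf{Proof.}
Call a frame \textit{simple} if its cycle is a square and every other node is attached directly to this square. Every square has a simple frame, as a node misses only one node of the opposite class. We first ignore the length of the sequence.

(i) If two simple frames of the same square differ in the attachment of one node, then the core of their union is a block. So all simple frames of a given square are linked by successively close frames.

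(ii) Take two adjacent squares. By symmetry, their rows are $1,2$, and their columns are $3',4'$ and $3',5'$, respectively. In the first frame use the edges $15'$ and $34'$, and in the second the edges $14'$ and $35'$. Attach the remaining rows to $3'$ and the remaining columns to row 1 or 2, in the same way in both. These frames are simple, and the core of their union is the block together with $34'$ and $35'$. It has eight edges. By (i) and Lemma~\ref{graph}(a), all simple frames are linked.

(iii) For the hexagon $X$, let the simple frame $S$ consist of the square $12',13',42',43'$, the edges $23',32',41'$, the edges $1j'$ $(j\ge4)$ and the edges $i2'$ $(i\ge5)$. Put $S'=S-41'+31'$ and $S''=S'-43'+21'$. These are frames, and $X\subseteq S''$. The core of $S\cup S'$ is the square together with $41',31',32'$, and that of $S'\cup S''$ is $X$ together with $42',43'$. They have seven and eight edges.

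To bound the length, let $S_0$ be a simple frame whose square has its indices in $\{1,\dots,5\}$. Apply (i)--(iii) in the subgraph spanned by these five indices and those of $\cy$, at most nine in all. Every other node keeps its pendant edge from $S_0$, which affects no core. Only finitely many configurations occur, so the length is bounded by an absolute constant. Shorter sequences can be padded by repeating $S_0$. $\square$

\subsection*{B. Proofs of Theorems~\ref{six} and~\ref{four}}

Fix a regular $\tau$ and write $F=F_\tau$. A block $H$ has five nodes and six edges, so we can define an analytic vector field $Y_H$ on $\R^H$ by its action on functions,
$$
 Y_Hg=\det D(g,\bt^H).
$$
We extend it to $\R^G$ with zero components outside $H$. It annihilates $\bt^H$, hence $\bt$, and it is divergence-free because the mixed partial derivatives cancel. By Proposition~\ref{sphere}, an $H$-fiber is either a point or a closed curve on which $Y_H\ne0$. So the trajectories of $Y_H$ are the $H$-fibers, and its flow preserves $\mu_\tau$ and acts by 6-moves. Let $\cal G$ be the group of diffeomorphisms of $F$ generated by these flows.

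\begin{lemma}\label{span}
Every orbit of $\cal G$ contains a point at which all squares are unbalanced. At such a point the vectors $Y_H$ span the tangent space of $F$.
\end{lemma}

\noindent\textbf{Proof.}
Take a point of the orbit with the largest number of unbalanced squares. This number is positive by Lemma~\ref{graph}(c). If some square is balanced, then by Lemma~\ref{graph}(a) a balanced square $Q$ is adjacent to an unbalanced $Q'$. Let $H=Q\cup Q'$. In the coordinates $(\ell_Q,\ell_{Q'})$ the $H$-fiber is a strictly convex curve, so it has at most two points with $\ell_Q=0$. A short flow along $Y_H$ thus makes $Q$ unbalanced, while the unbalanced squares remain so. This is a contradiction.

At the point found, let $\omega\in\R^G$ be orthogonal to all the $Y_H$, and consider the equations
\begin{equation}\label{dual}
 \omega_{ij}=\lambda_i(1-w_{ij})-\lambda_{j'}w_{ij}
\end{equation}
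for unknowns $\lambda_v$. On a square $Q$ they have a unique solution, since $D\bt^Q$ is invertible. On a block $H$ they are solvable, since $Y_H$ spans $\ker D\bt^H$. Therefore the solutions on adjacent squares agree at the common nodes. By Lemma~\ref{graph}(a), all squares through a node $v$ give the same $\lambda_v$. Every edge lies in a square, so~(\ref{dual}) is solvable on $G$. This means that $\omega$ is orthogonal to $\ker D\bt$. $\square$

\medskip
\noindent\textbf{Proof of Theorem~\ref{six}.}
Let $m=\dim F$. At a point $\z$ given by Lemma~\ref{span}, choose $m$ independent fields $Y_H$. For $s\in\R^m$, let $\Phi_s$ be the composition of their flows, run for the times $s_1,\dots,s_m$. Then $s\mapsto\Phi_s(\z)$ is a local diffeomorphism at $0$. So all points of a neighborhood $U$ of $\z$ are reached from $\z$ by at most $m$ 6-moves.

It follows that every orbit of $\cal G$ is open. As $F$ is connected, there is only one orbit. By compactness, finitely many sets $\gamma U$, $\gamma\in\cal G$, cover $F$. Each of these $\gamma$ is a finite product of flow maps, so $d_6(\tau)<\infty$. $\square$

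\begin{lemma}\label{irr}
If $Q,Q'$ are adjacent squares, then the periodic points of $T=\sigma_Q\sigma_{Q'}$ have $\mu_\tau$-measure zero.
\end{lemma}

\noindent\textbf{Proof.}
By relabeling and the symmetry $w_{ij}\mapsto1-w_{ji}$, we may assume that the rows are $1,2$ and the columns are $3',4'$ and $3',5'$. Let $H=Q\cup Q'$. Suppose that, for some $k\ge1$, $T^k$ fixes a set of positive measure. Since $F$ is a connected analytic manifold, $T^k$ is then the identity on $F$.

The graph $G\setminus H$ contains the square with rows $3,4$ and columns $1',2'$, and it joins every other node of $G$ to this square. So it is connected and spanning, and it is unbalanced at the point given by Lemma~\ref{span}. There $D\bt^{G\setminus H}$ maps onto $\R^{2n}$. By the implicit function theorem, every small change of the entries in $H$ can be compensated outside $H$. Hence the projection of $F$ to $\R^H$ contains an open set, and by analyticity $T^k$ is the identity on all of $\R^H$.

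Now linearize at a balanced point $w_{ij}=a_i/(a_i+b_j)$ of $\R^H$, which both switches fix. Put $r_{ij}=1/a_i+1/b_j$. Since $(1-w_{ij})r_{ij}=1/a_i$ and $w_{ij}r_{ij}=1/b_j$, the kernel of $D\bt^Q$ in $\R^Q$ is spanned by the vector $u_Q$ with entries $\pm r_e$, signed as in $\ell_Q$. For the inner product $\langle u,u'\rangle=\sum_eu_eu'_e/r_e$ we have $\ell_Q=\langle u_Q,\cdot\rangle$.

The switch $\sigma_Q$ changes only entries of $Q$ and preserves $\bt^Q$, so the range of $D\sigma_Q-I$ lies in $\R u_Q$. It also reverses $\ell_Q$. Therefore $D\sigma_Q$ is the orthogonal reflection in $u_Q^\perp$, and the same holds for $Q'$. Thus $DT$ is a rotation by $2\varphi$, where
$$
 \cos\varphi=\frac{\rho_3}{\sqrt{(\rho_3+\rho_4)(\rho_3+\rho_5)}},\qquad \rho_j=r_{1j}+r_{2j}.
$$
For $a_1=a_2=b_3=1$ and $b_4=b_5=1/3$ we get $\cos\varphi=1/3$. As $2\cos\varphi$ is not an algebraic integer, $\varphi/\pi$ is irrational. This contradicts $(DT)^k=I$. $\square$

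\medskip
\noindent\textbf{Proof of Theorem~\ref{four}.}
Let $H=Q\cup Q'$ be a block. Both switches preserve $\bt^H$ and have Jacobian $-1$, so both carry $Y_H$ to $-Y_H$. Hence $T=\sigma_Q\sigma_{Q'}$ commutes with the flow of $Y_H$, and it rotates each closed trajectory, parametrized by the flow time. By Lemma~\ref{irr}, this rotation is irrational on the trajectory of almost every point.

For a continuous $g$, the averages $\frac1k\sum_{j<k}g\circ T^j$ therefore converge almost everywhere to the average of $g$ over the trajectory. By the mean ergodic theorem, this flow-invariant function is the projection of $g$ onto the $T$-invariant subspace of $L^2(\mu_\tau)$. Continuous functions are dense, and the flow-invariant functions form a closed subspace. So every $T$-invariant function is flow-invariant. Consequently, $f\circ\gamma=f$ almost everywhere for every $\gamma\in\cal G$.

Take $\z$ and $\Phi_s$ as in the proof of Theorem~\ref{six}. By Fubini's theorem, there are points $\z_1$ arbitrarily near $\z$ with $f(\Phi_s(\z_1))=f(\z_1)$ for almost all $s$. For $\z_1$ near enough, $s\mapsto\Phi_s(\z_1)$ is still a local diffeomorphism at $0$. So $f$ is almost everywhere constant on a nonempty open set. Finitely many translates of this set under $\cal G$ cover $F$, and $f$ equals the same constant almost everywhere on each. $\square$

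\subsection*{C. Proof of Theorem~\ref{eight}}

Let $\tau$ be the common margins and $K=\{\z\in\R^G:\bt(\z)\ge\tau\}$. A \textit{step on the cycle $\cy$} passes between two points of $K$ that agree outside $\cy$. It is \textit{elementary} if $\cy$ is chordless. Changing a single entry within $K$ is an elementary step, as every edge lies in a square.

\begin{lemma}\label{cancel}
Any two points of $K$ are joined by at most $n(n-1)$ steps on cycles.
\end{lemma}

\noindent\textbf{Proof.}
Let $\z\ne\z'$ be in $K$. It suffices to apply a step to one of them so that they differ in fewer entries. If $z_e\ne z'_e$, let $\Delta_e\in\R^{2n}$ be the change of $\bt$ when $z_e$ is replaced by $z'_e$. It is negative at one endpoint of $e$, positive at the other, and zero elsewhere. Direct $e$ from the first endpoint to the second.

If there is no directed cycle, then some node $v$ has an outgoing edge $e$ and no incoming one. Replace $z_e$ by $z'_e$. The new value of $t_v$ is at least $t_v(\z')\ge\tau_v$, and the other endpoint gains, so we remain in $K$.

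Otherwise, let $e_1,\dots,e_L$ be a directed cycle. Going around it, choose $s_1,\dots,s_L>0$ so that $\Delta=\sum_ks_k\Delta_{e_k}$ vanishes at all nodes but at most one, and normalize them to $\max_ks_k=1$. Then $\Delta\ge0$ or $\Delta\le0$. In the first case, move each $z_{e_k}$ the fraction $s_k$ of the way towards $z'_{e_k}$. By concavity, $\bt(\z)$ increases by at least $\Delta$. In the second case, move $\z'$ by the same fractions towards $\z$; then $\bt(\z')$ increases by at least $-\Delta$. In both cases we remain in $K$, and the two points now agree on an edge with $s_k=1$. $\square$

\medskip
The next lemma is the source of the uniformity in $\tau$.

\begin{lemma}\label{chord}
Let a chord split the cycle $\cy$ of length $2k+2$ into the cycles $\cy_1$ and $\cy_2$. Then a step on $\cy$ can be replaced by at most $4k$ single-entry steps, two steps on $\cy_1$, and two steps on $\cy_2$.
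\end{lemma}

\noindent\textbf{Proof.}
Let $uv$ be the chord, and $P_i=\cy_i-uv$. We keep all entries outside $H=\cy+uv$ fixed. Membership in $K$ then means that, at every node $y$ of $H$, the product of the shares of $y$ in $H$ is at least a given number $x_y>0$.

\textit{Tight states.} Start from either end of the given step. Go along $P_i$ from $u$ to $v$, and at each inner node lower its share in the next edge until the node is tight. This only benefits the next node. After at most $2k$ single-entry steps, all inner nodes of both paths are tight.

We claim that the states of $P_i$ with tight inner nodes are parametrized by $s\in(0,\infty)$, in such a way that the shares of the two ends in their path edges satisfy
\begin{equation}\label{path}
 \frac1{p_{\rm first}}=\alpha(1+s),\qquad \frac1{p_{\rm last}}=\beta\Big(1+\frac\kappa s\Big),
\end{equation}
with constants $\alpha,\beta>0$ and $0<\kappa\le1$. For a single edge this holds with $\alpha=\beta=\kappa=1$. Suppose it holds for an initial segment ending at $y$, and add the next edge. Tightness of $y$ makes the share of the new end equal to
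$$
 1-x_y\beta\Big(1+\frac\kappa s\Big)=b\Big(1-\frac hs\Big),\qquad\text{where } b=1-x_y\beta,\quad h=\frac{x_y\beta\kappa}b .
$$
Here $b>0$, because a tight state exists. The admissible parameters are $s>h$. Substituting $s=h+(1+h)\tilde s$, we recover~(\ref{path}) with the constants $\alpha(1+h)$, $1/b$ and $h/(1+h)<1$. This proves the claim.

The two shares in the chord are arbitrary positive numbers with sum 1. So the tight states $s_1$ of $P_1$ and $s_2$ of $P_2$ can be completed to a point of $K$ if and only if
$$
 g:=A(1+s_1)(1+s_2)+B\Big(1+\frac{\kappa_1}{s_1}\Big)\Big(1+\frac{\kappa_2}{s_2}\Big)\le1,
$$
where $A=x_u\alpha_1\alpha_2$ and $B=x_v\beta_1\beta_2$. Changing $s_i$ within $\{g\le1\}$ and readjusting the chord is a step on $\cy_i$.

\textit{Reaching the minimum of $g$.} The function $g$ tends to infinity at the boundary of $(0,\infty)^2$ and at infinity, so it has a minimum point $(s_1^*,s_2^*)$. In the variables $\xi_i=\ln(s_i/s_i^*)$,
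$$
 g(\xi_1,\xi_2)=A+B+f_1(\xi_1)+f_2(\xi_2)+f_0(\xi_1+\xi_2).
$$
Here $f_i(\xi)=M_i\cosh\xi+N_i\sinh\xi$ is convex, with $M_i>0$ and $M_i^2-N_i^2=4AB\kappa_i$, where $\kappa_0=\kappa_1\kappa_2$. The gradient vanishes at the origin, so $N_1=N_2=-N_0$. Since $\kappa_1,\kappa_2\ge\kappa_0$, it follows that $M_1,M_2\ge M_0$. Therefore $f_1(\xi)-f_1(0)\ge f_0(-\xi)-f_0(0)$, and
$$
 g(\xi_1,\xi_2)-g(0,\xi_2)\ge f_0(-\xi_1)+f_0(\xi_1+\xi_2)-f_0(0)-f_0(\xi_2).
$$
The pairs $(-\xi_1,\xi_1+\xi_2)$ and $(0,\xi_2)$ have the same sum. If $\xi_1(\xi_1+\xi_2)\ge0$, then the second pair lies between the members of the first, and the right-hand side is nonnegative by convexity. Otherwise $\xi_2(\xi_1+\xi_2)\ge0$, and by symmetry $g(\xi_1,0)\le g(\xi_1,\xi_2)$.

So from any point of $\{g\le1\}$ we reach the origin by one step on $\cy_1$ and one on $\cy_2$, in a suitable order. In the second step we give the chord an admissible value fixed in advance. Doing this from both ends of the given step, we arrive at the same point of $K$. $\square$

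\begin{lemma}\label{count}
Any two points of $K$ are joined by at most $15n^4$ elementary steps.
\end{lemma}

\noindent\textbf{Proof.}
Let $\phi(k)=15k^2-34k+20$. We show by induction that a step on a cycle of length $2k+2$ can be replaced by at most $\phi(k)$ elementary ones. For chordless cycles this holds since $\phi(1)=1$ and $\phi(2)=12$. Otherwise take the chord of Lemma~\ref{graph}(b), for which $(k_1-k_2)^2\le2(k-2)$. By Lemma~\ref{chord}, the number of elementary steps needed is at most
$$
 2\phi(k_1)+2\phi(k_2)+4k=15k^2+15(k_1-k_2)^2-64k+80\le\phi(k).
$$
As $k<n$, we have $\phi(k)\le15n^2$, and Lemma~\ref{cancel} completes the proof. $\square$

\medskip
\noindent\textbf{Proof of Theorem~\ref{eight}.}
For $\z\in K$ and a frame $S$, an \textit{$S$-completion} of $\z$ is a point of $F_\tau$ that agrees with $\z$ outside $S$. Such a point always exists. Indeed, direct $S$ so that every node has exactly one outgoing edge. On the compact set of the points of $K$ that agree with $\z$ outside $S$, minimize the sum of the shares of the nodes in their outgoing edges. A node with slack could lower its share, to the benefit of the other endpoint. So at the minimum all nodes are tight.

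An $S$-completion and an $S'$-completion of the same $\z$ agree outside $S\cup S'$. By~(\ref{deg}), they then agree outside the core of $S\cup S'$. If the frames are close, they thus differ in at most eight entries.

Let $\z^{(0)},\dots,\z^{(N)}$, $N\le15n^4$, be the sequence of Lemma~\ref{count} between the two given matrices. Take $S_0$ and $r$ from Lemma~\ref{frames}. Choose an $S_0$-completion $\tilde\z^{(k)}$ of each $\z^{(k)}$, letting the two ends be their own completions. Suppose that $\z^{(k)}$ and $\z^{(k+1)}$ agree outside the chordless cycle $\cy$, and let $S_0,\dots,S_r\supseteq\cy$ be the frames of Lemma~\ref{frames}.

From $\tilde\z^{(k)}$, pass through $S_1$-, \dots, $S_r$-completions of $\z^{(k)}$. Since $\cy\subseteq S_r$, the last of these is also an $S_r$-completion of $\z^{(k+1)}$. Return through $S_{r-1}$-, \dots, $S_0$-completions of $\z^{(k+1)}$, ending at $\tilde\z^{(k+1)}$. This takes at most $2r$ 8-moves, so the theorem holds with $c=30r$. $\square$

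\begin{thebibliography}{99}

\bibitem{BM} Berger, A., M\"uller-Hannemann, M., Uniform sampling of undirected and directed graphs with a fixed degree sequence, arXiv:0912.0685 (2009).

\bibitem{BEM} Bolla, M., Elbanna, A., Mala, J., Estimating parameters of a directed weighted graph model with beta-distributed edge-weights, arXiv:1707.08904 (2017).

\bibitem{DHS} Diaconis, P., Holmes, S., Shahshahani, M., Sampling from a manifold, arXiv:1206.6913 (2012).

\bibitem{DS} Diaconis, P., Sturmfels, B., Algebraic algorithms for sampling from conditional distributions, \textit{Ann. Statist.} \textbf{26} (1998), 363--397.

\bibitem{GPT} Goldberg, A. V., Plotkin, S. A., Tardos, \'E., Combinatorial algorithms for the generalized circulation problem, \textit{Math. Oper. Res.} \textbf{16} (1991), 351--381.

\bibitem{Goldman} Goldman, W. M., Ergodic theory on moduli spaces, \textit{Ann. of Math.} \textbf{146} (1997), 475--507.

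\bibitem{PSTV} Papageorgiou, V. G., Suris, Yu. B., Tongas, A. G., Veselov, A. P., On quadrirational Yang--Baxter maps, \textit{SIGMA} \textbf{6} (2010), 033.

\bibitem{RJB} Rao, A. R., Jana, R., Bandyopadhyay, S., A Markov chain Monte Carlo method for generating random $(0,1)$-matrices with given marginals, \textit{Sankhy\=a Ser. A} \textbf{58} (1996), 225--242.

\bibitem{Ryser} Ryser, H. J., Combinatorial properties of matrices of zeros and ones, \textit{Canad. J. Math.} \textbf{9} (1957), 371--377.

\bibitem{SU} Sasada, M., Uozumi, R., Yang--Baxter maps and independence preserving property, arXiv:2212.00963 (2022).

\end{thebibliography}

\end{document}
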